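\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\rd{{\rm d}}
\def\E{{\rm E}}
\def\PP{{\mathbb P}}
\def\cN{{\cal N}}
\def\cK{{\cal K}}
\def\cA{{\cal A}}
\def\cY{{\cal Y}}
\def\eps{\varepsilon}
\def\var{{\rm var}}
\def\wick#1{{:}#1{:}}

\begin{document}
\begin{center}
{\bf\Large Detection of Rings in a Gaussian Sky\\[2mm] and Optimality of a Tail Sensitive Test}\\[1cm]
\begin{minipage}[t]{11.5cm}
{\footnotesize
A full-sky map with multipoles up to $L$ contains a Poisson number of random rings and is to be told from a Gaussian map with the same spectrum. The rings have a given regular profile, amplitudes proportional to a fixed bounded random variable, and a mean number at most polynomial in $L$. When the signal-to-noise ratio of one ring stays bounded, we find the exact limiting power of the best test. Here we assume that a Gaussian background carries a fixed share of every multipole, or that the amplitude law has a density bounded below on an interval. Meissner's tail sensitive statistic of the ring averages, with a large fixed parameter and with its regression on their variance removed, attains this power. For sparse rings with signal-to-noise ratio of order $\sqrt{\ln L}$ we find the sharp detection boundary, and a scan over the parameter attains it.}
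\end{minipage}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}
\noindent
Meissner \cite{M} proposed to compare a sample with a distribution function $F$ through
$$
A^R_a=-\frac an\sum_{i=1}^n\ln\left(1-F(x_i)^a\right)
$$
and its mirror image $A^L_a$. He computed the distribution for independent observations and left open the power of the test and its standing among other tests. The statistic was designed for one search. In \cite{MNR} it is applied to averages of the microwave background over rings, to decide whether the sky has ring patterns that a Gaussian map with the same spectrum would lack. These averages are far from independent: a map with about $L^2$ degrees of freedom has about $L^3$ distinguishable rings. Which populations of rings can be detected by any method, and how much is lost by using this statistic?

We answer both questions in the Poisson model of Section 2. For rings of bounded strength, under either assumption stated in the abstract, Theorem 1 gives the limiting power of the Neyman--Pearson test with explicit constants. It also shows that Meissner's statistic, after a variance correction, loses nothing. For sparse bright rings, Theorem 2 gives the detection boundary and shows that the same statistic reaches it when $a$ is scanned. In the critical range of Theorem 1 the spectrum may be taken from the map itself (Theorem 3). The thresholds reflect the way circles touch each other. For example, if there is no background and the amplitudes satisfy the density condition, a sum of $m\ge L^2$ rings becomes indistinguishable from a Gaussian map at $m\asymp L^{7/2}$ when the third moment of the amplitudes is nonzero, and at $m\asymp L^{5/2}\sqrt{\ln L}$ when it is zero.

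For independent observations, the boundary of Theorem 2 and the truncation used to prove it are due to Ingster \cite{I} and to Donoho and Jin \cite{DJ}. The closest work on our question is that of Jin, Starck, Donoho, Aghanim and Forni \cite{J}, who compare tests for a non-Gaussian component of the microwave background at fixed variance, but model the transform coefficients as independent. Extensions to dependence assume a well-conditioned covariance with decay \cite{HJ}, weak coherence \cite{ACP} or a random design \cite{ITV}. The family of all rings satisfies none of these conditions.

It is a familiar principle that the third and fourth cumulants govern the distance to a Gaussian law; see \cite{B} for its use in cosmology and \cite{CDM} for total variation bounds with independent coordinates. We prove the version that we need, using Lindeberg's replacement, the contraction method of \cite{NP} and a splitting of the amplitude law as in \cite{BC}. The exponent four is known to be critical for circular means \cite{MSS}, and a logarithm makes the fourth chaos dominant also for nodal lengths of random spherical harmonics \cite{MRW}.

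\section{The problem and the test}

Let $\cY_{\ell i}$, $1\le\ell\le L$, be real spherical harmonics, orthonormal for the uniform probability measure. A map is a vector $Y$ in their span. We divide each multipole by the root of its power, so that the Gaussian hypothesis is $\PP_0:\ Y\sim N(0,I)$.

Fix $0<\theta_1<\theta_2<\pi/2$. A ring $t=(x,\theta)$ has centre $x\in S^2$ and radius $\theta\in[\theta_1,\theta_2]$, and $\nu$ is the uniform probability measure on such pairs. With $\ell_*=\ell+\frac12$ put
$$
p_\ell(\theta)=\sqrt{\pi\ell_*\sin\theta}\,P_\ell(\cos\theta),\qquad
u_t=\frac1L\sum_{\ell=1}^L w_\ell\,p_\ell(\theta)\sum_i\cY_{\ell i}(x)\,\cY_{\ell i}.
$$
Thus $u_t$ is the uniform measure on the circle $t$, passed through an isotropic filter and scaled by $\sqrt{\sin\theta}$. The weights $w_\ell$ may depend on $L$. We assume that they are uniformly bounded and that $L^{-1}\sum_\ell|w_\ell^2-W(\ell/L)|\to0$. Here $W\in C^1[0,1]$ is fixed, positive on $(0,1)$, and $\int_0^12sW(s)\,\rd s=1$. We shall see that $|u_t|\to1$.

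Let $\eta$ be a fixed random variable with ${\rm ess\,sup}\,|\eta|=1$. The alternative is
\begin{equation}
\PP_1:\quad Y=\mu\sum_j\eta_ju_{t_j}+G,\qquad G\sim N(0,I-B).
\end{equation}
The sum has a Poisson number of terms with mean $m$, the $t_j$ have law $\nu$, the $\eta_j$ are copies of $\eta$, and all these variables are independent. The matrix
$$
B=m\mu^2\,\E\eta^2\,\Sigma,\qquad \Sigma=\int u_tu_t^T\,\rd\nu,
$$
is the covariance of the rings, and we require $B\preceq I$. Both hypotheses then have mean zero and the same spectrum. All limits are for $L\to\infty$. The positive numbers $m,\mu$ depend on $L$, and $m$ is at most a fixed power of $L$. Changing the sign of $Y$ if necessary, we take $\E\eta^3\ge0$, and we set
$$
q=3\ \mbox{ if }\ \E\eta^3>0,\qquad q=4\ \mbox{ if }\ \E\eta^3=0.
$$

The ring averages are $X_t=\langle Y,e_t\rangle$ with $e_t=u_t/|u_t|$. Under $\PP_0$ each has the standard normal distribution function $\Phi$. Meissner's statistic is therefore
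$$
A^R_a=\int\psi_a(X_t)\,\rd\nu,\qquad\psi_a(x)=-a\ln\left(1-\Phi(x)^a\right),
$$
and $A^L_a$ is the same with $-X_t$. Let $\xi$ be standard normal, $H_k$ the monic Hermite polynomials, and $h_k=\E\,\psi_a(\xi)H_k(\xi)$. We remove the null regression on the sample variance:
\begin{equation}
\tilde A_a^{R,L}=A_a^{R,L}-h_0-\frac{h_2}2\int(X_t^2-1)\,\rd\nu,\qquad
\tilde A_a=\tilde A^R_a+\tilde A^L_a .
\end{equation}

Let $\omega$ be the sum of the densities of $|\theta-\theta'|$ and $\theta+\theta'$ for two independent radii. Define
$$
f(s)=2\sqrt s\,W(s),\qquad \Psi(y)=\int_0^1f(s)\cos(sy-\pi/4)\,\rd s,
$$
$$
K_3=\frac{\int_{\mathbb R}\Psi^3}{2(2\pi)^{3/2}}\int_0^\pi\frac{\omega(\gamma)\,\rd\gamma}{\sqrt{\sin\gamma}},\qquad
K_4=\frac{\int_{\mathbb R}\Psi^4}{4\pi^2(\theta_2-\theta_1)} .
$$
Both constants are positive. Finally put
\begin{equation}
\Delta=m\mu^3\,\E\eta^3\sqrt{\frac{K_3}{6L^{5/2}}}\quad(q=3),\qquad
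\Delta=m\mu^4\,\E\eta^4\sqrt{\frac{K_4\ln L}{24L^3}}\quad(q=4).
\end{equation}

\begin{theorem}
Let $\mu$ be bounded. Assume that either $\limsup\|B\|<1$, or the law of $\eta$ dominates a positive multiple of Lebesgue measure on some interval. Fix $\alpha\in(0,1)$ and let $\Phi(z_\alpha)=1-\alpha$.

(i) The most powerful test of level $\alpha$ has power $\Phi(\Delta-z_\alpha)+o(1)$. The total variation distance between $\PP_0$ and $\PP_1$ is $2\Phi(\Delta/2)-1+o(1)$.

(ii) Fix $a\ge10^4$. Use $\tilde A^R_a$ if $q=3$ and $\tilde A_a$ if $q=4$, and reject when it exceeds its null $(1-\alpha)$-quantile. This test has the same power $\Phi(\Delta-z_\alpha)+o(1)$. The standardized statistic is asymptotically $N(0,1)$ under $\PP_0$.
\end{theorem}

The theorem allows $G=0$. Indeed, $\Sigma$ acts on the multipole $\ell$ as $L^{-2}w_\ell^2\,\overline{p_\ell^2}$, where the bar is the mean over $\theta$. So $B=I$ when $w_\ell^2=1/\overline{p_\ell^2}$ and $m\mu^2\E\eta^2=L^2$, and then $W=1$. For $m\ge L^2$ the number $\mu$ is bounded, and $\Delta$ is a constant multiple of $(L^{7/2}/m)^{1/2}$ or of $L^{5/2}\sqrt{\ln L}/m$. These are the thresholds quoted in the introduction.

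Put $N=L^3$. By Theorem 1, rings of bounded strength cannot be seen when $m=N^b$ with $b<b_q$, where $b_3=5/12$ and $b_4=1/2$. For this range define
$$
\beta(r)=\tfrac12-r\quad(r\le\tfrac14),\qquad\beta(r)=(1-\sqrt r)_+^2\quad(r\ge\tfrac14).
$$

\begin{theorem}
Let $m=N^{b+o(1)}$ with $0<b<b_q$, and $\mu=\sqrt{2r\ln N}$ with $r>0$.

(i) If $b<\beta(r)$, the total variation distance between $\PP_0$ and $\PP_1$ tends to zero.

(ii) Reject when $\tilde A_a>\sqrt{a/N}\,\ln^2N$ for some $a\in\{2,4,8,\dots\}$ with $a\le N$. The level of this test tends to zero. If $b>\beta(r)$, its power tends to one.
\end{theorem}

For $q=3$ the boundary is discontinuous. As $b$ increases to $5/12$ the critical $r$ decreases to $1/12$, while just beyond $5/12$ Theorem 1 detects rings with $\mu\to0$. This does not happen for $N$ independent observations.

\section{Properties of the ring averages}

Put $\rho(t,t')=\langle e_t,e_{t'}\rangle$ and $M_j=\sup_t\int|\rho(t,t')|^j\,\nu(\rd t')$. The letter $C$ denotes constants independent of $L$.

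\begin{lemma}
(a) $|u_t|\to1$ uniformly, and $\|\Sigma\|\asymp L^{-2}$.

(b) $M_2=O(L^{-2})$, $M_3=O(L^{-5/2})$, $M_4=O(L^{-3}\ln L)$ and $M_5=O(L^{-3})$. If $\|B\|\le\frac12$, the same holds for the correlation function of $\langle G,e_t\rangle$.

(c) $\iint\rho^3\,\rd\nu\,\rd\nu\sim K_3L^{-5/2}$ and $\iint\rho^4\,\rd\nu\,\rd\nu\sim K_4L^{-3}\ln L$, with $K_3,K_4>0$.

(d) For fixed $\eps\in(0,1)$, $\nu\{t':\rho(t,t')>1-\eps\}\asymp L^{-3}$ uniformly in $t$.
\end{lemma}

\begin{proof}
The $p_\ell$ are orthonormal on $(0,\pi)$ for $\rd\theta/\pi$. They are uniformly bounded and satisfy \cite[Theorems 7.3.3 and 8.21.13]{S}
\begin{equation}\label{asy}
p_\ell(\theta)=\sqrt2\cos(\ell_*\theta-\pi/4)+O\big(1/(\ell\sin\theta)\big).
\end{equation}
If $\gamma$ is the angle between the centres, the addition theorem gives
\begin{equation}\label{ov}
\langle u_t,u_{t'}\rangle=\sum_\ell\rho_\ell,\qquad
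\rho_\ell=\frac{2\ell_*w_\ell^2}{L^2}\,p_\ell(\theta)p_\ell(\theta')P_\ell(\cos\gamma).
\end{equation}
For $t=t'$ this is $L^{-2}\sum2\ell_*W(\ell/L)(1+\sin2\ell_*\theta)+o(1)$, which tends to 1 uniformly by summation by parts. The eigenvalues of $\Sigma$ are $O(L^{-2})$, there are about $L^2$ of them, and their sum tends to 1. This proves (a).

Let $D=1+L\sin\gamma$. Since $|P_\ell(\cos\gamma)|\le C(1+\ell\sin\gamma)^{-1/2}$, the coefficient of $p_\ell(\theta')$ in (\ref{ov}) is at most $CL^{-1}D^{-1/2}$ in modulus. Summation and orthogonality give
\begin{equation}\label{two}
|\rho|\le CD^{-1/2},\qquad\int\rho^2\,\rd\theta'\le\frac C{LD},\qquad\sum_\ell\rho_\ell^2\le\frac C{LD}.
\end{equation}
Hence $M_j\le CL^{-1}\int_0^\pi D^{-j/2}\sin\gamma\,\rd\gamma$ for $2\le j\le5$, which gives the four bounds. For $G$ the weights $w_\ell^2$ are multiplied by the eigenvalues of $I-B$, and the same argument applies. This proves (b), and Markov's inequality gives the upper bound in (d). The lower bound follows from $|u_t-u_{t'}|\le CL(\gamma+|\theta-\theta'|)$. That inequality is a consequence of $1-P_\ell(\cos\gamma)\le C\ell^2\gamma^2$ and of $|p_\ell'|\le C\ell$ on $[\theta_1,\theta_2]$.

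For (c), by (a) and (b) we may replace $\rho$ with
$$
\langle u_t,u_{t'}\rangle=\frac{\Xi}{\sqrt{2\pi L\sin\gamma}},\qquad
\Xi=\frac{2\sqrt2}L\sum_\ell\sqrt{\ell_*/L}\;w_\ell^2\,p_\ell(\theta)p_\ell(\theta')p_\ell(\gamma).
$$
The following estimates are uniform as $L\sin\gamma\to\infty$. Replace $2\sqrt{\ell_*/L}\,w_\ell^2$ by $f(\ell/L)$, and $p_\ell(\theta),p_\ell(\gamma)$ by the cosines in (\ref{asy}). By orthogonality, $\Xi$ changes by $o(L^{-1/2})$ in $L^2(\rd\theta')$. Replacing next $p_\ell(\theta')$ by its cosine changes it by $O(1/L)$. Put
$$
\Psi_L(y)=\frac1L\sum_\ell f(\ell/L)\cos(\ell_*y/L-\pi/4).
$$
Then $\Psi_L\to\Psi$ pointwise. Summation by parts gives $|\Psi_L(y)|\le C/(1+|y|)$ for $|y|\le(\pi+2\theta_2)L$. Expand the product of the three cosines. The term with $\theta+\theta'+\gamma$ is $O(1/L)$, again by summation by parts, and what remains is
$$
\sum_{i=1}^3\Psi_L(Ly_i),\qquad y_1=\theta+\theta'-\gamma,\quad y_{2,3}=\gamma\pm(\theta-\theta').
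$$
Both this sum and $\Xi$ are bounded and have norm $O(L^{-1/2})$ in $L^2(\rd\theta')$. So for $j=3,4$ the means of their $j$th powers over $\theta,\theta'$ differ by $o(1/L)$. Any two of the $y_i$ add up to $2\theta$, $2\theta'$ or $2\gamma$. Hence every mixed product contains a factor $o(1)$ and also contributes $o(1/L)$. By dominated convergence the mean of $\Xi^j$ is $L^{-1}(\omega(\gamma)\int\Psi^j+o(1))$.

Now multiply by $(2\pi L\sin\gamma)^{-j/2}$ and integrate against $\frac12\sin\gamma\,\rd\gamma$. A region where $L\sin\gamma$ is bounded contributes $O(L^{-3})$ by (\ref{two}). Since $\omega(0)=2/(\theta_2-\theta_1)$ and $\omega(\pi)=0$, we obtain the stated asymptotics. Finally $K_4>0$ is clear, and Parseval's identity gives $\int\Psi^3=\frac{3\pi}{2\sqrt2}\int_0^1(f*f)f>0$.
\end{proof}

In particular $M_q\asymp\iint\rho^q$ and $M_{q+1}=o(M_q)$. The second relation is the reason why a statistic not derived from the likelihood can be fully efficient.

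We use standard facts about Gaussian variables \cite{Ja,P}. For $p\ge2$, a polynomial of degree $j$ has $L^p$ norm at most $p^{j/2}$ times its $L^2$ norm (hypercontractivity). A smooth function, possibly with values in a Hilbert space, satisfies $\|F-\E F\|_p\le C\sqrt p\,\|\,|\nabla F|\,\|_p$ (the Poincar\'e inequality).

For an entire function $Q$, let $\|Q\|_p$ be the $L^p$ norm of $Q(\zeta)$, where $\zeta$ is a standard complex Gaussian vector. Let $\wick Q$ be the function of $Y$ obtained by replacing each monomial $\prod z_i^{k_i}$ by $\prod H_{k_i}(Y_i)$. Then
\begin{equation}\label{barg}
\E_0(\wick Q)^2=\|Q\|_2^2,\qquad \E_0\,\wick Q\,e^{z\cdot Y}=Q(z)e^{z\cdot z/2}
\end{equation}
when $Q$ has real coefficients. Tensors carry the Hilbert--Schmidt norm. A \emph{diagram} is a product of tensors in which some pairs of indices, belonging to different factors, are summed. By the Cauchy--Schwarz inequality its norm is at most the product of the norms of the factors. Define
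$$
\cK=\int u_t^{\otimes q}\,\rd\nu,\qquad Q(z)=\frac{\langle\cK,z^{\otimes q}\rangle}{\sqrt{q!}\,\|\cK\|},\qquad U=\wick Q .
$$
Thus $\|\cK\|^2\sim\iint\rho^q$ and $\E_0U^2=1$.

\begin{lemma}
For each $k$, $\wick{Q^k}-H_k(U)\to0$ in $L^2(\PP_0)$, and the moments of $U$ tend to those of $N(0,1)$. Moreover $\|Q\|_p\le C\sqrt p$ for $2\le p\le L^{1/12}$.
\end{lemma}

\begin{proof}
For a tensor $T$ of order $1\le j<q$ we have
$$
\int\langle T,u_t^{\otimes j}\rangle^2\,\rd\nu\le C\int|Tu_t|^2\,\rd\nu\le C\|\Sigma\|\,\|T\|^2 .
$$
So $\cK$, as an operator from $j$-tensors to $(q-j)$-tensors, has norm $O(L^{-2})=O(L^{-1/2}\|\cK\|)$. Consider a diagram of copies of $\cK/\|\cK\|$ in which two factors share some but not all of their indices. Contracting these two first, we see that its norm is $O(L^{-1/2})$.

In Wick's formula for $U^k$, only diagrams made of isolated factors and fully contracted pairs therefore survive:
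$$
U^k=\sum_j\frac{k!}{2^jj!(k-2j)!}\,\wick{Q^{k-2j}}+o(1)\quad\mbox{in }L^2 .
$$
The same triangular system expresses $x^k$ through the $H_k(x)$. This gives the first two claims.

The polynomial $|\nabla Q(\zeta)|^2$ has degree at most six and bounded mean. Its variance is a sum of connected diagrams with four factors, so it is $O(L^{-1/2})$. By hypercontractivity its $L^p$ norm is at most $C(1+p^3L^{-1/4})$. The Poincar\'e inequality gives the last claim.
\end{proof}

\section{The case of bounded $\mu$}

We prove Theorem 1. Passing to subsequences, we may assume that $\|B\|$ converges and that $\Delta$ has a limit in $[0,\infty]$.

Let $\Lambda$ be the intensity measure of the vectors $v=\mu\eta u_t$, and $\kappa_j=\int v^{\otimes j}\,\rd\Lambda$. Then $\E_1e^{z\cdot Y}=e^{z\cdot z/2+R(z)}$, where
$$
R(z)=\int\Big(e^{z\cdot v}-1-z\cdot v-\tfrac12(z\cdot v)^2\Big)\rd\Lambda=\sum_{j\ge q}\frac{\langle\kappa_j,z^{\otimes j}\rangle}{j!}.
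$$
The term $j=q$ is $R_q=(1+o(1))\Delta Q$. Uniformly in $j>q$,
$$
\|\kappa_j\|\le m(2\mu)^jM_{q+1}^{1/2}=o(\Delta)(2\mu)^{j-q}.
$$
Write $R^{(c)}(z)=R(z/\sqrt c)$. Hypercontractivity gives
\begin{equation}\label{rest}
\|(R-R_q)^{(c)}\|_p\le o(\Delta)\sum_{j>q}\frac{(p/c)^{j/2}(2\mu)^{j-q}}{\sqrt{j!}} .
\end{equation}
The right side is $o(\Delta)$ for fixed $p,c$. It is also $o(\Delta)$ if $\mu=O(L^{-1/4})$ and $p/c$ is at most a power of $\ln L$.

Let $\cN_c=N(0,cI)$, and let $\|\cdot\|_\var$ be the total mass of the modulus of a signed measure. For entire $T$, denote by $[T]_c$ the signed measure with Laplace transform $T(z)e^{cz\cdot z/2}$. By (\ref{barg}) and rescaling,
\begin{equation}\label{mass}
\|[T]_c\|_\var=\E_0|\wick{T^{(c)}}|\le\|T^{(c)}\|_2 .
\end{equation}

\medskip\noindent{\bf A Gaussian factor.}
Assume first that $\Delta$ is bounded. Let $\mathsf p$ be the law of half of the rings plus half of the background. It has transform $e^{z\cdot z/4+R/2}$, and $\mathsf p*\mathsf p=\PP_1$. We claim that
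\begin{equation}\label{fac}
\|\mathsf p-\mathsf p'*\cN_c\|_\var\to0
\end{equation}
for some probability measures $\mathsf p'$. If $\lim\|B\|<1$, this is clear with a constant $c\le\frac14$.

If $\|B\|\to1$ we take $c=\ln^{-3}L$. In this case $m\mu^2\asymp L^2$, so boundedness of $\Delta$ gives $\mu=O(L^{-1/4})$ and $m\ge L^{5/2}/C$. The law of $\eta$ dominates a multiple of Lebesgue measure on an interval $[\eta_0-2h,\eta_0+2h]$. Put $s=1/\ln L$. Let $\eta'$ be uniform on $[\eta_0-h,\eta_0+h]$, and let $\xi$ be an independent standard normal variable conditioned on $|s\xi|\le h$. The density of $\eta'+s\xi$ is at most $1/(2h)$. We can therefore mark each ring with a fixed positive probability, so that the marked amplitudes have the form $\eta'+s\xi$. Dropping the conditioning costs $O(me^{-h^2/(2s^2)})=o(1)$ in total variation.

Given everything except these normal variables and the background, the sum is Gaussian with covariance
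$$
\tfrac12(I-B)+s^2\mu^2\sum_{\rm marked}u_{t_j}u_{t_j}^T .
$$
By the matrix Bernstein inequality \cite{T}, the average of $n'$ independent matrices $u_tu_t^T$ differs from $\Sigma$ in norm by $O_P(\sqrt{\|\Sigma\|\ln L/n'}+\ln L/n')$. For $n'\asymp m$ this is $o_P(L^{-2})$. So with probability tending to one the covariance is at least $\frac12(I-B)+s^2(B/C-o(1)I)\succeq cI$. This proves (\ref{fac}).

\medskip\noindent{\bf The likelihood ratio.}
If $c$ is constant, let the integer $n$ tend to infinity slowly enough. Otherwise take $n=\lceil\ln^{13}L\rceil$. Lemma 2 and (\ref{rest}) give, for $1\le k\le2n$ and $c'\in\{c,\frac14,1\}$,
\begin{equation}\label{mom}
\frac{\|(R^k)^{(c')}\|_2}{k!}=\frac{\|R^{(c')}\|_{2k}^k}{k!}\le\Big(\frac C{c'^2\sqrt k}\Big)^k .
\end{equation}
Put $E_n=\sum_{k<n}(R/2)^k/k!$ and $\sigma=[E_n]_{1/2}$. Then $\sigma=[E_n]_{1/4}*\cN_{1/4}$, and $\|[E_n]_{1/4}\|_\var\le C$ by (\ref{mass}) and (\ref{mom}). For $0\le s\le1$ the function $e^{z\cdot z/4+sR/2}$ is the transform of a probability measure $\mathsf p_s$. Taylor's formula gives
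$$
(\mathsf p-\sigma)*\cN_c=\int_0^1\frac{(1-s)^{n-1}}{(n-1)!}\;\mathsf p_s*[(R/2)^n]_c\,\rd s .
$$
The norm of this measure is at most $(Cc^{-2}/\sqrt n)^n\to0$. By (\ref{fac}), $(\mathsf p-\sigma)*\mathsf p$ tends to zero in norm. So does $(\mathsf p-\sigma)*\sigma$, because $\sigma$ contains the factor $\cN_{1/4}$. Adding the two,
$$
\|\PP_1-[E_n^2]_1\|_\var\to0 .
$$

Now $E_n^2=\sum_{k<2n}\vartheta_kR^k/k!$, with $0\le\vartheta_k\le1$ and $\vartheta_k=1$ for $k<n$. By (\ref{mom}), the terms with $k\ge k_0$ are uniformly small for large $k_0$. For fixed $k$, (\ref{rest}) and Lemma 2 give $\wick{R^k}=\Delta^kH_k(U)+o(1)$ in $L^2$. Summing the Hermite series, we find that the density of the absolutely continuous part of $\PP_1$ with respect to $\PP_0$ is
\begin{equation}\label{lan}
\exp(\Delta U-\Delta^2/2)+o_{\PP_0}(1).
\end{equation}
Since $U$ is asymptotically standard normal, Le Cam's lemmas \cite[Chapter 6]{V} show that the hypotheses are contiguous and that $U-\Delta$ is asymptotically standard normal under $\PP_1$. Part (i) follows for bounded $\Delta$.

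\medskip\noindent{\bf The test.}
There is no monopole, so $\int X_t\,\rd\nu=0$. The statistic in (ii) is therefore $F=\int g(X_t)\,\rd\nu$, where $g$ has no Hermite terms of degree below $q$. Its coefficient $\E g(\xi)H_q(\xi)$ equals $h_3$ or $2h_4$.

This coefficient is positive. The substitution $y=\Phi^a$ gives, for $a,p\ge1$,
\begin{equation}\label{psi}
\E\psi_a(\xi)^p=a^{p-1}\int_0^1|\ln(1-y)|^p\,y^{1/a-1}\,\rd y\le C_p\,a^{p-1},
\end{equation}
and in particular $\E\psi_a\ge1$. For $a\ge10^4$ we have $\psi_a<0.02$ on $(-\infty,3]$. Also $H_q\ge18$ on $[3,\infty)$ and $\E|H_q|\le5$. Hence $h_q\ge18\cdot0.98-0.1$.

All derivatives of $g$ grow at most polynomially. Indeed, $\phi_1=\Phi'/\Phi$ and $\phi_2=\psi_a'/a$ are $O(1+|x|)$, and they satisfy $\phi_1'=-x\phi_1-\phi_1^2$ and $\phi_2'=\phi_2(\phi_2+(a-1)\phi_1-x)$.

Let $g_1$ be $g$ without its Hermite term of degree $q$, and $F_1=\int g_1(X_t)\,\rd\nu$. The derivatives of $F_1$ up to order $q$ have null mean zero, and
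$$
\|\nabla^{q+1}F_1\|^2=\iint g_1^{(q+1)}(X_t)\,g_1^{(q+1)}(X_{t'})\,\rho^{q+1}\,\rd\nu\,\rd\nu
$$
has $L^2$ norm $O(M_{q+1})$. Applying the Poincar\'e inequality $q+1$ times shows that the $L^4$ norm of $F_1$ is $o(M_q^{1/2})$. On the other hand, $U$ is a positive multiple of $\int|u_t|^qH_q(X_t)\,\rd\nu$. Dropping the factor $|u_t|^q$ changes this integral by $o(M_q^{1/2})$ in $L^2$, hence in $L^4$. Therefore $F_*=F/(\E_0F^2)^{1/2}$ satisfies
\begin{equation}\label{eq}
F_*-U\to0\ \mbox{ in }L^4(\PP_0),\qquad\E_0F^2\asymp M_q .
\end{equation}
This gives the null limit. With (\ref{lan}) it proves (ii) for bounded $\Delta$.

\medskip\noindent{\bf Large $\Delta$.}
If $\Delta\to\infty$, both parts follow once we show that $F_*/\Delta\to1$ in $\PP_1$-probability. Put $\delta=m\mu^qM_q\asymp\Delta M_q^{1/2}$. Since $m\mu^2=O(L^2)$, we have $\delta\to0$. Let $Y_s$ have transform $e^{z\cdot z/2+sR}$, $0\le s\le1$. Then $\frac{\rd}{\rd s}\E\varphi(Y_s)=\E\,\cA\varphi(Y_s)$, where
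$$
\cA\varphi(y)=\int\Big(\varphi(y+v)-\varphi(y)-v\cdot\nabla\varphi(y)-\tfrac12(v\cdot\nabla)^2\varphi(y)\Big)\rd\Lambda .
$$
Also $\E_0\cA^k\varphi=\E_0\,\varphi\,\wick{R^k}$.

Take $\varphi=g(X_t)$ or $\varphi=g(X_t)g(X_{t'})$, and expand in $v$ with a remainder of order $q$. For $q=4$ the cubic term integrates to zero. Since $\int|v\cdot e_t|^q\,\rd\Lambda\le C\delta$, we get $|\cA^k\varphi|\le C_k\delta^k(1+|X_t|+|X_{t'}|)^{C_k}$. The moments of $Y_s\cdot e_t$ are uniformly bounded, because the variance is one and the jumps are bounded. Taylor's formula in $s$, integrated over $t,t'$, gives
$$
\E_1F=\E_0F\,\wick R+O(\delta^2),\qquad
\E_1F^2=\E_0F^2\big(1+\wick R+\tfrac12\wick{R^2}\big)+O(\delta^3).
$$
By (\ref{rest}) and Lemma 2, $\wick R/\Delta-U$ and $\wick{R^2}/\Delta^2-(U^2-1)$ tend to zero in $L^2$. Using (\ref{eq}) and $\E_0U^2(U^2-1)\to2$, we obtain $\E_1F_*\sim\Delta$ and $\E_1F_*^2\sim\Delta^2$. Chebyshev's inequality completes the proof of Theorem 1.

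\section{The case of large $a$ and $\mu$}

We prove Theorem 2. Here $x\lesssim y$ means $x\le N^{o(1)}y$. By the assumption $b<b_q$ and Lemma 1,
\begin{equation}\label{sm}
m\le L^{3/2},\qquad\|B\|\lesssim m/L^2,\qquad\|\kappa_j\|\to0\quad(3\le j\le8).
\end{equation}
Let $\Pi$ remove the Hermite terms of degree below four. Mehler's formula $\E_0H_j(X_t)H_k(X_{t'})=\delta_{jk}\,k!\,\rho^k$ gives, for any functions $\varphi_t$,
\begin{equation}\label{meh}
\E_0\Big(\int\Pi\varphi_t(X_t)\,\rd\nu\Big)^2\le M_4\sup_t\E\varphi_t(\xi)^2 .
\end{equation}

\medskip\noindent{\bf Below the boundary.}
Let $b<\beta(r)$, so that $r<1$, and put $c=1-\|B\|$. For $0\le s\le1$ the function $e^{(1-c)z\cdot z/2+sR}$ is the transform of a probability measure. Writing $e^R-1=\int_0^1Re^{sR}\,\rd s$ and using (\ref{mass}), we get
$$
\|\PP_1-\PP_0\|_\var\le\E_0|\wick{R^{(c)}}| .
$$
The cubic part of $\wick{R^{(c)}}$ tends to zero by (\ref{sm}). The rest is $m$ times the mean over $\eta$ of $\int\Pi{\cal E}_\lambda(X_t)\,\rd\nu$, where
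$$
{\cal E}_\lambda(x)=e^{\lambda x-\lambda^2/2},\qquad\lambda=\mu\eta|u_t|/\sqrt c,\qquad|\lambda|\le(1+o(1))\mu .
$$
Split ${\cal E}_\lambda$ at $|x|=x_0=\sqrt{2\ln N}$. The inner part has second moment
$$
e^{\lambda^2}\Pr(|\xi+2\lambda|\le x_0)\le\exp\big(\lambda^2-\tfrac12(2|\lambda|-x_0)_+^2\big)\lesssim N^{1-2\beta(r)},
$$
since the exponent increases with $|\lambda|\le x_0$. By (\ref{meh}) its contribution is $\lesssim mN^{-\beta(r)}$. For the outer part use $\E|\Pi\varphi|\le C\,\E|\varphi(\xi)|(1+|\xi|^3)$. Its contribution is $\lesssim mN^{-(1-\sqrt r)^2}\le mN^{-\beta(r)}$. This proves (i).

\medskip\noindent{\bf The level.}
Put $\psi(x)=\psi_a(x)+\psi_a(-x)$ and $g=\psi-2h_0-h_2H_2$. Then $g$ is even, $g=\Pi\psi$, and $\tilde A_a=\int g(X_t)\,\rd\nu$. By (\ref{psi}) and (\ref{meh}), $\E_0\tilde A_a^2\le CaN^{-1}\ln N$. Chebyshev's inequality and a sum over the $O(\ln N)$ values of $a$ bound the level by $O(\ln^{-2}N)$.

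\medskip\noindent{\bf Above the boundary.}
Let $b>\beta(r)$, and let $a$ be the largest power of two not exceeding $N^{\min(4r,1)}$. Under $\PP_1$ write
$$
X_t=S_t+\sqrt{1-\tau_t}\,\xi_t,\qquad S_t=\mu\sum_j\eta_j\langle u_{t_j},e_t\rangle,\qquad\tau_t=\E S_t^2\le\|B\| .
$$
The Gaussian field $\xi_t$ has unit variance and is independent of the rings. Its correlation $\tilde\rho$ satisfies Lemma 1(b). The fourth and sixth cumulants of $S_t$ are $\lesssim m/N$. The square of the third is at most the product of the second and the fourth. So by (\ref{sm}),
\begin{equation}\label{S}
\E S_t^2\lesssim m/L^2,\qquad\E S_t^4\lesssim m^2/L^4+m/N,\qquad\E S_t^6+\tau_t^3\lesssim m/N .
\end{equation}

We first show that the set $O=\{t:|S_t|\le1\}$ contributes little. H\"older's inequality and (\ref{psi}) give $|h_0|+|h_2|\lesssim1$, $\E|g(\xi)|e^{2|\xi|}\lesssim1$ and $\E g(\xi)^2e^{2|\xi|}\lesssim a$. Consider
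$$
J(s,\tau)=\E g(s+\sqrt{1-\tau}\,\xi),\qquad|s|\le1,\quad0\le\tau\le\tfrac12 .
$$
The ratio of the $N(s,1-\tau)$ density to the standard one is $O(e^{2|x|})$, and so is each of its derivatives in $s,\tau$. Hence each derivative of $J$ is $\lesssim1$ in modulus, and $\E g(s+\sqrt{1-\tau}\,\xi)^2\lesssim a$. Moreover $\partial_\tau J=-\frac12\partial_s^2J$, and $\partial_s^kJ(0,0)=\E g(\xi)H_k(\xi)$ vanishes for $k\le3$ and $k=5$. Taylor's formula gives
\begin{align}
\big|J-\tfrac{h_4}{12}(s^4-6\tau s^2+3\tau^2)\big|&\lesssim(s^2+\tau)^3,\label{J0}\\
|\partial_s^kJ|&\lesssim(s^2+\tau)^{(4-k)/2}\qquad(k=1,2,3),\label{Jk}
\end{align}
where $|h_4|\lesssim1$.

Put $\Omega=\int(S_t^4-6\tau_tS_t^2+3\tau_t^2)\,\rd\nu$. By the moment--cumulant formula, $\E\Omega^2$ is a sum over partitions of the eight indices of two copies of $\int e_t^{\otimes4}\,\rd\nu$. There are no singletons, and the terms with $\tau_t$ remove all pairs lying within one copy. A pair joining the two copies carries the operator $B$, and a block of size $j\ge3$ carries $\kappa_j$. Every term is thus a diagram, and (\ref{sm}) gives $\E\Omega^2\le CM_4$. Outside $O$ the integrand of $\Omega$ is $O(S_t^6)$. By (\ref{J0}) and (\ref{S}), the conditional mean of $\int_Og(X_t)\,\rd\nu$ given the rings has $L^1$ norm $\lesssim N^{-1/2}+m/N\lesssim N^{-1/2}$.

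For the conditional variance, expand $g(X_t)$ in normalized Hermite polynomials of $\xi_t$. The coefficient of degree $k$ is $f_k(t)=(1-\tau_t)^{k/2}\partial_s^kJ(S_t,\tau_t)/\sqrt{k!}$. The variance is at most $\sum_{k\ge1}\|\tilde\rho^k\|\int_Of_k^2\,\rd\nu$, where $\|\tilde\rho^k\|$ is the norm of the integral operator on $L^2(\nu)$ with kernel $\tilde\rho^k$. For $k=1$ this is a Gram operator, of norm at most $C\|\Sigma\|=O(L^{-2})$. For $k\ge2$ we use Schur's test and Lemma 1(b). By (\ref{Jk}) and (\ref{S}), the expected conditional variance is
$$
\lesssim L^{-2}\Big(\frac{m^2}{L^4}+\frac mN\Big)+L^{-5/2}\,\frac m{L^2}+\frac aN\lesssim\frac aN .
$$
The three terms come from $k\le2$, $k=3$ and $k\ge4$.

Outside $O$ use $g(x)\ge\psi(x)-N^{o(1)}(1+x^2)$, together with
$$
\E\int_{O^c}(1+X_t^2)\,\rd\nu\le3\sup_t\E S_t^6\lesssim m/N .
$$
Altogether, with probability tending to one,
\begin{equation}\label{low}
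\tilde A_a\ge\int_{O^c}\psi(X_t)\,\rd\nu-N^{o(1)}\sqrt{a/N}.
\end{equation}

It remains to bound this integral from below. Fix a small $\eps>0$ and let $D=\{t:|S_t|\ge(1-\eps)\mu\}$, a subset of $O^c$. With probability tending to one,
\begin{equation}\label{D}
\nu(D)\ge m/(CN).
\end{equation}
To see this, attach to each ring with $|\eta_j|>1-\eps/4$ the set $V_j=\{t:\rho(t,t_j)>1-\eps/4\}$. The number of these rings is of order $m$, and $\nu(V_j)\asymp1/N$ by Lemma 1(d). The expected sum of the measures of the pairwise intersections is $O(m^2/N^2)$. On $V_j$, ring $j$ contributes at least $(1-\eps)\mu+1$ to $S_t$ in modulus. Consider the part of $V_j$ where the other rings contribute more than 1 in modulus. By Mecke's formula for the Poisson process, the expected total measure of these parts is at most $C(m/N)\sup_t\Pr(|S_t|>1)=o(m/N)$. This proves (\ref{D}).

Define $x_a$ by $\Phi(x_a)=1-1/a$. Then $\psi(x)\ge a(1-1/a)^a\ge a/4$ for $|x|\ge x_a$. Put
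$$
x'=\frac{(x_a-(1-\eps)\mu)_+}{\sqrt{1-\|B\|}},\qquad p=1-\Phi(x'),\qquad
V=\nu\{t\in D:\ {\rm sgn}(S_t)\,\xi_t>x'\}.
$$
The integral in (\ref{low}) is at least $aV/4$. The choice of $a$ gives
\begin{equation}\label{snr}
mp\sqrt{a/N}=N^{b-\beta(r)+O(\eps)+o(1)},
\end{equation}
which is a positive power of $N$ for small $\eps$. In particular $mp$ grows at least like a power of $N$.

Given the rings, $V$ has mean $p\,\nu(D)$. The Hermite coefficients of $1_{\{\xi>x'\}}$ of degree at most three are $\lesssim p$ in modulus, and its second moment is $p$. Mehler's formula and H\"older's inequality bound the conditional variance by
$$
\lesssim p^2\iint_{D\times D}|\tilde\rho|\,\rd\nu\,\rd\nu+\frac{p\,\nu(D)}N
\lesssim p^2\nu(D)^{7/4}N^{-1/4}+\frac{p\,\nu(D)}N .
$$
On the event (\ref{D}), its ratio to the squared mean is $\lesssim m^{-1/4}+(mp)^{-1}$, which tends to zero as a power of $N$. Hence $V\ge mp/(CN)$ with probability tending to one. By (\ref{low}) and (\ref{snr}), $\tilde A_a/\sqrt{a/N}$ then exceeds a positive power of $N$. This proves Theorem 2.

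\section{Experimental spectrum}

In practice the spectrum is measured on the map that is being tested. Let $Y_\ell$ be the component of the map in the multipole $\ell$. Draw independent variables $\chi_\ell$ having the chi distribution with $2\ell+1$ degrees of freedom, and put
$$
\hat Y_\ell=\chi_\ell\,Y_\ell/|Y_\ell| .
$$
This map is unchanged when the multipoles are rescaled, so it can be computed without knowing the spectrum.

\begin{theorem}
Apply the test of Theorem 1(ii) to $\hat Y$, with the same ring profile $w_\ell$. For every $L$, its level is at most $\alpha$ under every centred isotropic Gaussian law with positive power in the multipoles $1,\dots,L$. Under the assumptions of Theorem 1, with $\Delta$ bounded, its power is $\Phi(\Delta-z_\alpha)+o(1)$.
\end{theorem}

\begin{proof}
Under each of these Gaussian laws $\hat Y\sim N(0,I)$, which gives the level. By (\ref{eq}) and contiguity, it remains to show that $U(\hat Y)-U(Y)\to0$ in $L^2$ under $\PP_0$.

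Split $\cK$ orthogonally according to the multipoles of its $q$ indices. By (\ref{two}) and the Cauchy--Schwarz inequality, the part with a repeated multipole has squared norm at most
$$
C\iint|\rho|^{q-2}\sum_\ell\rho_\ell^2\,\rd\nu\,\rd\nu\le CM_{2q-4}^{1/2}\,L^{-2}\sqrt{\ln L}=o(M_q).
$$
The sum of $|\rho_\ell|$ over $\ell\le L^{1/4}$ is $O(L^{-3/2})$. So the part containing such a multipole has squared norm $O(M_{q-1}L^{-3/2})=o(M_q)$. Both parts are negligible in $U(Y)$, and in $U(\hat Y)$, which has the same law.

The rest of $U$ is a sum of terms, each multilinear in $q$ distinct components $Y_\ell$ with $\ell>L^{1/4}$. By sign symmetry, terms with different sets of multipoles are uncorrelated, whether they are evaluated at $Y$ or at $\hat Y$. The length of $Y_\ell$ is independent of its direction. Hence the two versions of one term have correlation $\prod(\E\chi_\ell)^2/\E\chi_\ell^2$, which tends to 1 uniformly.
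\end{proof}

\section{Conclusions}
In the model considered here, the variance-corrected tail sensitive statistic is asymptotically most powerful under the assumptions of Theorem 1, and its scan reaches the detection boundary for sparse bright rings. For bright rings we determine the boundary but not the power on it. Rings with identical amplitudes and no background are not covered, nor are masked maps or an unknown ring profile. The results make no claim about the presence of rings in the observed sky.

\end{document}
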